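# The worst case of Policy Iteration on Acyclic Unique Sink Orientations is $\Theta(2^n/n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

An Acyclic Unique Sink Orientation (AUSO) of the $n$-cube is an acyclic orientation of its edges in which every face has exactly one sink. Policy Iteration (PI), also called Bottom-Antipodal or Switch-All, searches for the global sink by repeatedly switching all the outgoing directions of the current vertex. Mansour & Singh [MS99] bounded its number of steps by $O(2^n/n)$. Hollanders, Gerencsér, Delvenne & Jungers lowered this to $(2+o(1))\,2^n/n$ [HGDJ14], and to $\big(\frac{k}{k-1}+o(1)\big)k^n/n$ with $k$ actions per state [HGDJ16]. They showed that these bounds are attained in a relaxation of the problem. For actual cube AUSOs, the best published lower bound that we know is the $\Omega(2^{n/2})$ of Schurr & Szabó [SS05].

Our main contribution closes this gap up to a constant factor. We construct AUSOs of the $n$-cube on which PI takes $\Omega(2^n/n)$ steps, so the worst case is $\Theta(2^n/n)$ (Section 3). On grids with $k$ actions per state, the construction gives $k^{n-C}/n$ steps for an absolute constant $C$. The worst case is therefore $\Theta(k^n/n)$ for every fixed $k$.

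Our second contribution sharpens the upper bound to $\big(\frac{k}{k-1}+O(\frac1n)\big)k^n/n$ (Section 2). The earlier proofs give a relative error of order $\sqrt{\log n/n}$.

It follows that order-regular matrices with $n$ columns can have $\Omega(2^n/n)$ rows. In particular, the Fibonacci numbers do not bound the number of steps of PI, a possibility left open in [HGDJ14] (Section 4). Our lower bound concerns abstract AUSOs, and we do not claim it for Markov Decision Processes. Section 5 discusses this and the origin of our tools.

## 1 Policy Iteration on cubes and grids: problem, properties and schedules

We first state the problem and recall two known properties of AUSOs. We then introduce runs in which the orientation may change at every step, which are our main tool for the lower bound.

### 1.1 Problem statement

Throughout, $k\ge2$ and $\Sigma=\{0,\dots,k-1\}$. Cubes correspond to $k=2$.

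**Definition 1** (AUSO)**.** Two vertices of the *grid* $\Sigma^n$ are joined by an edge *in direction $j$* if they differ in entry $j$ only. A *sub-grid* is a product of nonempty subsets of $\Sigma$. It is a *sub-cube* if these subsets have at most two elements. A *square* is a two-dimensional sub-cube, and a *line* is obtained by fixing all entries but one. An *AUSO* is an acyclic orientation in which every sub-grid has exactly one sink.

We write $x\preceq y$ if there is a directed path, possibly of length zero, from $x$ to $y$. We write $x\prec y$ if moreover $x\ne y$. For an AUSO $A$ and a word $c$, we denote by $A|c$ the AUSO obtained by fixing the first entries to $c$.

**Definition 2** (PI-sequence)**.** The *improvement set* $T^x$ is the set of directions in which $x$ has an outgoing edge. A *PI step* from $x$ replaces every entry $j\in T^x$ by its value at some out-neighbor of $x$ in direction $j$. A *PI-sequence* of length $m$ is a sequence $\pi_0,\dots,\pi_{m-1}$ produced by PI steps and stopped when it reaches the sink.

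We denote by $J_A(x)$ the result of the step that takes the best value in every direction. Its $j$th entry is that of the sink of the line through $x$ in direction $j$. For $k=2$, this is the only PI step. Our upper bound holds for all PI steps, and our lower bound uses only $J_A$.

**Problem 1.** Determine the growth of $L(n,k)$, the maximum length of a PI-sequence on an AUSO of $\Sigma^n$.

### 1.2 Two known properties

**Proposition 1** (see [SW01, GMR08])**.** *In an AUSO, each set $S$ of directions is the improvement set of exactly $(k-1)^{|S|}$ vertices. A sub-cube of dimension $d$ has a unique source and exactly $d+1$ vertices of in-degree at most one. Each of its vertices is reachable from its source and reaches its sink.*

*Proof.* We have $T^x\subseteq S$ exactly when $x$ is the sink of one of the $k^{|S|}$ sub-grids obtained by fixing the entries in $S$. Möbius inversion gives the first claim. The second claim is the first one applied to the sub-cube with $k=2$. The third follows from acyclicity. □

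The origin of a PI step is the source of the sub-cube spanned by the step. Hence $\pi_i\prec\pi_{i+1}$ and $x\preceq J_A(x)$.

**Proposition 2** (see [HSLW88, JKK02])**.** *An acyclic orientation of a grid in which every square has a unique sink is an AUSO.*

*Proof.* Work inside a fixed sub-grid. Two out-neighbors of a vertex $x$ are either adjacent, or span a square with $x$ and both reach its sink. In both cases they reach a common vertex. By induction backwards along the acyclic order, every vertex reaches exactly one sink. Adjacent vertices therefore reach the same sink, and the sub-grid is connected. □

### 1.3 Runs that change orientation

**Definition 3** (Safe schedule)**.** Consider a finite set of *modes*. Each mode $q$ carries an AUSO $A_q$ of the same grid, with order $\preceq_q$. Different modes may carry the same AUSO. A *schedule* is a sequence of terms $(q_i,u_i)_{0\le i<m}$ with $u_{i+1}=J_{A_{q_i}}(u_i)$. It is *safe* if, whenever $j\le i-2$ and $q_j=q_i$, no vertex $u$ satisfies
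$$u_{i-1}\preceq_{q_{i-1}}u\preceq_{q_i}u_j. \tag{1}$$

Taking $u=u_i$ shows that, in a safe schedule,
$$u_i\not\preceq_{q_i}u_j\qquad\text{whenever } j\le i-2 \text{ and } q_j=q_i. \tag{2}$$

## 2 Sharpening the upper bound

**Theorem 1.** *We have $L(n,k)\le\big(\frac{k}{k-1}+O(\frac1n)\big)\frac{k^n}{n}$, with an absolute implied constant. In particular, $L(n,2)\le 2\cdot\frac{2^n}{n}+O\big(\frac{2^n}{n^2}\big)$.*

As in [MS99, HGDJ14], we charge each step for the vertices that it jumps. The new point is to give each vertex $v$ the *weight* $1/(|T^v|+1)$ and to control the improvement sets of the jumped vertices.

**Lemma 3.** *Let $x,x'$ be consecutive in a PI-sequence, with $d=|T^x|$ and $d'=|T^{x'}|$. For some integer $0\le\eta\le n$, the vertices $v$ with $x\prec v\preceq x'$ have total weight at least*
$$\frac{d}{d'+\eta+1}+\frac{2^\eta-\eta-1}{n+1}.$$

*Proof.* Let $Q$ be the sub-cube spanned by $x$ and $x'$. Its source is $x$. For $j\in T^x$, let $y_j$ be the source of the facet of $Q$ in which entry $j$ equals $x'_j$. Then $x\prec y_j\preceq x'$. Inside $Q$, the vertex $y_j$ has exactly one incoming edge, in direction $j$. These $d$ vertices are therefore distinct.

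Choose $y$ among them so that $E=T^y\setminus T^{x'}$ is largest, and let $\eta=|E|$. Each $y_j$ then has weight at least $1/(d'+\eta+1)$.

Let $\Delta$ be the set of entries where $y$ and $x'$ differ. The edges of $Q$ at $y$ in these directions are outgoing. Add one outgoing edge of $y$ in each direction of $E\setminus\Delta$. Together, these edges span a sub-cube with source $y$ that contains $x'$. Its face $F$ through $x'$ with directions $E$ has sink $x'$. Hence all $2^\eta$ vertices $v$ of $F$ satisfy $y\preceq v\preceq x'$.

Any $y_j$ in $F$ has in-degree at most one in the sub-cube $F\cap Q$. By Proposition 1, there are at most $\eta+1$ of them. Each other vertex of $F$ adds a weight of at least $1/(n+1)$. □

*Proof of Theorem 1.* By Proposition 1, the whole grid has weight
$$\sum_{d=0}^n\binom nd\frac{(k-1)^d}{d+1}=\frac{k^{n+1}-1}{(k-1)(n+1)}.$$
Take a PI-sequence of length $m\ge3$ and let $d_i=|T^{\pi_i}|$. The sets $\{v:\pi_i\prec v\preceq\pi_{i+1}\}$ are disjoint. For $i\le m-3$, we have $d_i,d_{i+1}\ge1$. Lemma 3, with the inequalities $s\ge1+\ln s$ and $\ln(1+s)\le s$, shows that the $i$th set has weight at least
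$$1+\ln\frac{d_i}{d_{i+1}}-\epsilon_i,\qquad\text{where } \epsilon_i=\frac{\eta_i+1}{d_{i+1}}-\frac{2^{\eta_i}-\eta_i-1}{n+1}.$$

*Large improvement sets.* If $d_{i+1}>n/4$, then $4d_{i+1}\ge n+1$, so
$$\epsilon_i\le\frac{5(\eta_i+1)-2^{\eta_i}}{n+1}\le\frac{12}{n+1}.$$

*Small improvement sets.* Otherwise we use $\epsilon_i\le n+1$. For a uniformly random vertex $v$, the size $|T^v|$ is binomial with mean at least $n/2$. By Hoeffding's inequality, at most $e^{-n/8}k^n$ indices fall in this case.

The logarithms telescope to at least $-\ln n$. Summing over $i$ gives
$$(m-2)\Big(1-\frac{12}{n+1}\Big)\le\frac{k^{n+1}}{(k-1)(n+1)}+(n+1)e^{-n/8}k^n+\ln n.$$
This proves the theorem for $n\ge12$. For smaller $n$, the bound $m\le k^n$ suffices. □

## 3 The bound is optimal for AUSOs up to a constant factor

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $k\ge2$, some AUSO $A$ of $\Sigma^n$ has a PI-sequence generated by $J_A$ of length at least $k^{n-C}/n$. Hence $L(n,k)=\Theta(k^n/n)$ for every fixed $k$.*

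The proof gives $C=603$, which we have not tried to optimize. It has three steps.

1. A safe schedule with $N$ modes can be executed by one AUSO with $O(\log_k N)$ more dimensions.
2. There are two AUSOs whose PI steps undo each other on about $k^{n-2}/n$ pairs of vertices, indexed by the words of a code.
3. These pairs can be linked into one safe schedule. We do this from coarse to fine scales, and store the modes of each scale in entries that the next scale then reuses. This keeps the final number of modes independent of $n$.

### 3.1 One AUSO can execute a safe schedule

**Lemma 4.** *Let $(q_i,u_i)_{0\le i<m}$ be a safe schedule on a grid $H$ with at most $k^b$ modes, where $b\ge1$ is an integer. Let $\nu\ge6b$. There are an AUSO $D$ of $\Sigma^\nu\times H$ and words $z_i\in\Sigma^\nu$, depending only on $q_i$ and $i\bmod3$, such that the following hold with $v_i=(z_i,u_i)$.*

*(a) $D|z_i=A_{q_i}$.*

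*(b) $J_D(v_i)=v_{i+1}\ne v_i$ for $i<m-1$.*

*(c) If $i<m-1$ and $u_i\preceq_{q_i}u$, then $v_i\prec(z_{i+1},u)$ in $D$.*

*Proof.* Reserve three disjoint *registers* of $2b$ entries in $\Sigma^\nu$, indexed modulo 3. Give each mode its own word $\omega\in\Sigma^b$. Its *tag* in a register has $(\omega,(k-1)\mathbf 1-\omega)$ in that register and zeros elsewhere. Let $z_i$ be the tag of $q_i$ in register $i$.

We compare words entrywise. All tags have the same positive sum, so the only tags below $z_i+z_{i+1}$ are $z_i$ and $z_{i+1}$.

Orient each fiber $\{y\}\times H$ as follows.

- If exactly one tag is below $y$, use the AUSO of its mode.
- If exactly two tags are below $y$, in registers $\gamma$ and $\gamma+1$, use the AUSO of the one in register $\gamma$.
- Otherwise, use any AUSO.

Direct every edge between two fibers towards the smaller word $y$. This gives an AUSO, since the sink of a sub-grid must be the sink of its lowest fiber. To obtain $D$, reverse all the edges inside the *boxes*
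$$R_i=\{y: z_i\le y\le z_i+z_{i+1}\}\times\{u_i\},\qquad 0\le i\le m-2.$$
Every fiber that meets $R_i$ carries $A_{q_i}$.

*The boxes are disjoint.* Suppose that $R_i$ meets $R_j$ with $j<i$. Then $u_i=u_j$, $z_j\in\{z_i,z_{i+1}\}$ and $z_i\in\{z_j,z_{j+1}\}$. We cannot have both $j\equiv i+1$ and $i\equiv j+1$ modulo 3, so $z_i=z_j$. Thus $q_i=q_j$ and $j\le i-3$, contradicting (2).

*Sinks remain unique.* Consider the edges between $R_i$ and its complement. Those with direction in register $i+1$ all enter $R_i$. In any other direction, the entry is constant on $R_i$, and the edge to a given new value is oriented in the same way at all vertices of $R_i$. So, for a sub-grid $F$ meeting $R_i$, either every vertex of $F\cap R_i$ has an outgoing edge to $F\setminus R_i$, or none has. Also, $F\cap R_i$ has exactly one sink both before and after the reversal. The number of sinks of $F$ is therefore unchanged.

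*There is no cycle.* A cycle would use both reversed and unreversed edges. It suffices to show that if a nontrivial path of unreversed edges goes from $R_i$ to $R_j$, then $j>i$. The word $y$ never increases along such a path, so $z_j\in\{z_i,z_{i+1}\}$.

- If $z_j=z_i$, all the fibers visited carry $A_{q_i}$, so $u_i\preceq_{q_i}u_j$. Since $j\equiv i \pmod 3$, (2) excludes $j<i$. If $j=i$, acyclicity of $A_{q_i}$ forces the path to stay in $R_i$, which has no unreversed edge.
- If $z_j=z_{i+1}$, the fiber carries $A_{q_i}$ while $y=z_i+z_{i+1}$, and $A_{q_{i+1}}$ afterwards. Hence $u_i\preceq_{q_i}u\preceq_{q_{i+1}}u_j$ for some $u$. Safety excludes $j\le i-1$, and $j\ne i$ since $z_j\neq z_i$.

*The three properties.* Property (a) holds by construction. For the others, observe that a reversed edge with direction in register $\gamma+1$ has a tag in register $\gamma$.

Consider a line through $v_i$ in one of the first $\nu$ directions. By the observation, it can contain reversed edges only if its direction is in register $i+1$. The box containing these edges then contains $v_i$, so it is $R_i$. The sink of the line is thus at the value given by $z_{i+1}$ for a direction in register $i+1$, and at $0$ otherwise. With (a), this gives (b).

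For (c), go from $v_i$ to $(z_i+z_{i+1},u_i)$ inside $R_i$. Follow the fiber to $(z_i+z_{i+1},u)$, and then set register $i$ to zero. These last edges are not reversed, because register $i-1$ is zero. □

### 3.2 Two AUSOs whose steps undo each other

**The code.** For $t\in\Sigma^n$, let $|t|=\sum_jt_j$ and $\sigma(t)=\sum_jjt_j$. Put $P=(k-1)(n+1)+1$. Exactly $k^{n-1}$ words have $|t|\equiv0\pmod k$. We can therefore fix $\varepsilon\in\{0,k\}$ and an integer $a$ such that
$$\mathcal C=\{t\in\Sigma^n:\ |t|\equiv\varepsilon \ (\mathrm{mod}\ 2k),\ \ \sigma(t)\equiv a\ (\mathrm{mod}\ P)\}$$
satisfies
$$|\mathcal C|\ge\frac{k^{n-1}}{2P}\ge\frac{k^{n-4}}{n}. \tag{3}$$
We list the codewords in decreasing lexicographic order of the key $(|t|,\sigma(t),t_n,t_{n-1},\dots,t_1)$. The words "earlier", "first" and "last" refer to this list.

For a codeword $t$, let $w_j=(t_1+\dots+t_j)\bmod k$, so that $w_0=w_n=0$. For $0\le\ell\le n$, let $x^{(\ell)}(t)\in\Sigma^n$ be the vertex whose $j$th entry is $w_j$ if $j\le\ell$, and $w_{j-1}$ if $j>\ell$.

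**The orientations.** Extend each vertex $x\in\Sigma^n$ by $x_0=x_{n+1}=0$, and put
$$\delta_j=(x_j-x_{j-1})\bmod k\qquad(1\le j\le n+1).$$
We think of $\delta_j$ as a number of *particles* at position $j$. Every vector in $\Sigma^{n+1}$ whose sum is divisible by $k$ comes from exactly one vertex. Define
$$W=\sum_j\delta_j,\qquad \varphi=\sum_j(j-1)\delta_j,\qquad \lambda_j=(\varphi+\delta_1+\dots+\delta_j-a)\bmod P.$$
We call $W$ the *level* of $x$. A level is *active* if it is congruent to $\varepsilon$ modulo $2k$. Active and inactive levels thus alternate.

An edge in direction $j$ changes only $\delta_j$ and $\delta_{j+1}$. Either it changes the level by $\pm k$, or it is *neutral* and moves particles between positions $j$ and $j+1$. A neutral edge in direction $j$ preserves $\lambda_j$. We say that direction $j$ is *leftward* at $x$:

- for $A^+$, if the level of $x$ is inactive or $0\le\lambda_j\le(k-1)j$;
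- for $A^-$, if the level of $x$ is active and $1\le\lambda_j\le(k-1)j$.

In both orientations $A^+$ and $A^-$, non-neutral edges point to the lower level. A neutral edge is directed so as to move particles to the left if its direction is leftward at its ends, and to the right otherwise.

Since $\lambda_{j+1}\equiv\lambda_j+\delta_{j+1}$ and $(k-1)n<P$, both orientations satisfy:
$$\text{if $j$ is leftward at $x$, then so is every direction $j'>j$.} \tag{4}$$

Let $G$ be the directed graph formed by the arcs of $A^+$ together with those of $A^-$.

**Lemma 5.** *Both $A^+$ and $A^-$ are acyclic. If the codeword $t'$ is earlier than $t$, then $G$ has no walk from a vertex $x^{(\ell)}(t)$ to a vertex $x^{(\ell')}(t')$.*

*Proof.* No arc increases the level. Within an inactive level, $\varphi$ is strictly monotone in each of the two orientations. So fix an active level $d$.

A neutral arc can be replaced by a path of *unit* arcs of the same orientation, each moving one particle. We therefore consider only unit edges. List the positions of the particles as $p_1\le\dots\le p_d$, and call $(a-\varphi)\bmod P$ the *phase* of the vertex. Moving one particle one position to the left adds one to the phase, modulo $P$.

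Take a unit edge that moves particle number $r$ between positions $j$ and $j+1$. At its *left end*, where $p_r=j$, we have $r=\delta_1+\dots+\delta_j$. At its other end, the particles $r,\dots,d$ lie beyond position $j$, so $d-r+1\le(k-1)(n+1-j)$. Hence
$$0\le(k-1)j-r\le P-d-2. \tag{5}$$
Let $g$ be the phase of the left end, so that $\lambda_j=(r-g)\bmod P$. There are three cases.

- If $g<r$, the particle moves left in both orientations.
- If $g=r$, it moves left in $A^+$ and right in $A^-$.
- If $g>r$, it moves left in both when $(k-1)j-r+g-P\ge0$, and right in both otherwise. By (5), it moves right whenever $g\le d+1$.

Call the vertices of phase at most $d$ the *core* of the level. A unit edge between the core and the rest of the level has $g=0$ or $g=d+1$. In both cases it points into the core.

*Outside the core.* For a vertex of phase $g$, put
$$\Psi=\sum_{i=1}^d\Big(ip_i-(k-1)\binom{p_i}2\Big)+\binom{g+1}2-\Big(P-\frac12\Big)g.$$
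Moving to the left end of a unit edge outside the core changes $\Psi$ by $(k-1)j-r+g-P+\frac12$. Thus $\Psi$ increases strictly along every arc there.

*Inside the core.* For a vertex of phase $g$, put
$$\xi=(p_1,\dots,p_g,\ p_{g+1}-1,\dots,p_d-1).$$
A unit edge inside the core has $1\le g\le d$, since (5) gives $d<P-1$. Moving to its left end subtracts one from $\xi_r$ and adds one to $\xi_g$. So every arc preserves the sum of $\xi$. If $r=g$, it preserves $\xi$ itself. If $r\ne g$, the three cases above show that the last entry of $\xi$ that changes along the arc decreases.

A cycle of $A^+$ or $A^-$ could thus use only edges with $r=g$. In each orientation these all move particles the same way, so there is no cycle.

Finally, $x^{(\ell)}(t)$ has $\delta=(t_1,\dots,t_\ell,0,t_{\ell+1},\dots,t_n)$ and $\varphi=\sigma(t)-(t_1+\dots+t_\ell)$. Its phase is $t_1+\dots+t_\ell$, so it lies in the core of level $|t|$. Its vector $\xi$ is the sorted list in which each $j$ occurs $t_j$ times, and has sum $\sigma(t)$.

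A walk from it to $x^{(\ell')}(t')$ either lowers the level or stays in the core. In the first case, $|t'|<|t|$. In the second, $\sigma(t')=\sigma(t)$, and the monotonicity of $\xi$ shows that $(t'_n,\dots,t'_1)$ is lexicographically at most $(t_n,\dots,t_1)$. In neither case is $t'$ earlier than $t$. □

**Lemma 6.** *Both $A^+$ and $A^-$ are AUSOs.*

*Proof.* By Lemma 5 and Proposition 2, it suffices to show that a square with directions $j<j'$ cannot have two sinks. This is clear if two opposite edges point the same way.

*One direction has no neutral edge.* Its two edges each change $W$ by $\pm k$. Only the term $\delta_{j+1}$ of $W$ can depend on both entries $j$ and $j'$, so the two changes differ by at most $2k-2$. They are therefore equal, and the two edges point the same way.

*All four edges are neutral.* Since $\delta_j$ does not depend on entry $j'$, and $\delta_{j'+1}$ does not depend on entry $j$, opposite edges perform the same move of particles. If $j$ is leftward nowhere on the square, the two edges in direction $j$ point the same way. Otherwise, $j$ is leftward at both ends of one of them. By (4), the two edges in direction $j'$ then point the same way.

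*The remaining case.* Two neutral edges meet at a vertex $x$, and the opposite vertex $y$ lies on another level. Then $j'=j+1$. Let $\beta,\beta'$ be the changes of $\delta_{j+1}$ from $x$ to its two neighbors. As $y$ is on another level, $\delta_{j+1}(x)+\beta+\beta'\notin\Sigma$. This forces $\beta$ and $\beta'$ to have the same sign.

- If both are negative, $y$ is on a higher level and is a source. Two sinks would require both edges at $x$ to be outgoing.
- If both are positive, $y$ is on a lower level and is a sink. Two sinks would require both edges at $x$ to be incoming.

In either case, both arcs would move particles away from position $j+1$. Then $j$ would be leftward at $x$ and $j+1$ would not, contradicting (4). □

**Definition 4** (Types and blocks)**.** The *$\ell$-type* of a codeword $t$ is $\big(\sum_{j\le\ell}t_j,\ \sum_{j\le\ell}jt_j\big)$. An *$\ell$-block* is the set of all codewords that share their $\ell$-type and their suffix $t_{\ell+1},\dots,t_n$ with a given codeword.

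There are at most $k^2(\ell+1)^3$ different $\ell$-types. The $\ell$-blocks are intervals of the list of codewords, and they refine the $(\ell+1)$-blocks. An $\ell$-block consists of *all* prefixes of its type, each followed by its suffix. The order of these prefixes does not depend on the suffix.

Let $t$ belong to an $\ell$-block $B$ of type $\tau$. On vertices beginning with $w_1,\dots,w_\ell$, the quantities $W$, $\varphi$, and $\delta_j,\lambda_j$ for $j>\ell$ depend on this beginning only through $\tau$. We may therefore write
$$A^\pm_\tau=A^\pm|(w_1,\dots,w_\ell),\qquad G_\tau=A^+_\tau\cup A^-_\tau.$$
The scale $\ell$ is regarded as part of $\tau$.

The last $n-\ell$ entries of $x^{(\ell)}(t),\dots,x^{(n)}(t)$ depend only on $B$. We call these vertices of $\Sigma^{n-\ell}$ the *track* of $B$. Its *start* and *finish* are
$$s_B=(w_\ell,\dots,w_{n-1}),\qquad f_B=(w_{\ell+1},\dots,w_n).$$

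**Lemma 7.** *Let $B$ be an $\ell$-block of type $\tau$.*

*(a) $J_{A^+_\tau}(s_B)=f_B$ and $J_{A^-_\tau}(f_B)=s_B$.*

*(b) $G_\tau$ has no walk from the track of $B$ to the track of an earlier $\ell$-block of type $\tau$.*

*Proof.* (a) A line in direction $j$ meets either one level or two consecutive levels. Its lowest level contains the vertex with $\delta_{j+1}=0$ and the vertex with $\delta_j=0$. The sink of the line is the former if $j$ is leftward there, and the latter otherwise.

Let $t\in B$ and $j>\ell$. At $x^{(\ell)}(t)$ we have $\lambda_j=t_{\ell+1}+\dots+t_{j-1}\le(k-1)j$, so $j$ is leftward for $A^+$. It is also leftward on the next lower level, which is inactive. Hence the step sets entry $j$ to the value of entry $j+1$, namely $w_j$.

At $x^{(n)}(t)$ we have $\lambda_j\equiv-(t_{j+1}+\dots+t_n)$. So either $\lambda_j=0$ or $\lambda_j\ge P-(k-1)(n-j)>(k-1)j$. Thus $j$ is not leftward for $A^-$, either here or on the next lower level. The step sets entry $j$ to $w_{j-1}$.

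(b) Choose $t\in B$ and a codeword $t'$ of the earlier block with the same first $\ell$ entries. Putting $w_1,\dots,w_\ell$ in front of every vertex of the walk gives a walk forbidden by Lemma 5. □

### 3.3 Linking the blocks with few modes

**Definition 5** (Tour)**.** An *$\ell$-tour* is a safe schedule on the last $n-\ell$ entries with the following properties.

- It has at most $64k^3(\ell+1)^4$ modes. These include, for each $\ell$-type $\tau$, its own two modes $\tau^+$ and $\tau^-$, carrying $A^+_\tau$ and $A^-_\tau$.
- For each $\ell$-block $B$, of type $\tau$, it has a designated pair of consecutive terms $(\tau^+,s_B),(\tau^-,f_B)$, called the *visit* of $B$. The visits occur in the order of the blocks.

An $n$-tour exists. Its grid has a single vertex, and an $n$-block is determined by its type. Listing the visits gives a schedule in which no mode is repeated, so it is safe.

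By the bound on the number of modes, Lemma 4 applies to a $K$-tour as soon as
$$\nu\ge60+24\log_2(K+1). \tag{6}$$

**Lemma 8.** *Let $600\le K\le n$ and $h=\lfloor K/2\rfloor$. If there is a $K$-tour, then there is an $h$-tour.*

*Proof.* Condition (6) holds for $\nu=K-h$. Apply Lemma 4 to the $K$-tour, with the tags in entries $h+1,\dots,K$. We obtain an AUSO $D$ on the last $n-h$ entries and a run $v_0\prec v_1\prec\cdots$. We regard this run as a schedule with the *single* mode $D$. We will insert detours into it, built from two kinds of four-term gadgets.

**Loops.** The *loop* at an $h$-block $B$ of type $\tau$ is
$$(A^-_\tau,f_B),\quad(A^+_\tau,s_B),\quad(A^-_\tau,f_B),\quad(A^+_\tau,s_B).$$
By Lemma 7(a), it leads from $f_B$ back to $f_B$. Its two middle terms will be the visit of $B$.

**Transfers.** Let $h<\ell\le K$, let $B$ be an $\ell$-block of type $\tau$, and let $c,c'\in\Sigma^{\ell-h}$. Choosing a linear order of $\Sigma$ for each entry defines an AUSO of $\Sigma^{\ell-h}$ on which $J$ reaches the sink in one step. Fix such an AUSO $U$ with source $c$, and call its sink $\bar c$. Fix another one, $U'$, with sink $c'$. These choices depend only on $c$ and $c'$.

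The *transfer* at $B$ from $c$ to $c'$ is
$$\big(U\times A^-_\tau,(c,f_B)\big),\quad\big(U'\times A^+_\tau,(\bar c,s_B)\big),\quad\big(U'\times A^-_\tau,(c',f_B)\big),\quad\big(U'\times A^+_\tau,(c',s_B)\big).$$
Here a product orients each edge according to the factor that it changes. It is an AUSO, and $J$ acts on the two factors separately. So the transfer leads from $(c,f_B)$ to $(c',f_B)$.

**Detours.** For a codeword $t$, put $c_\ell(t)=(w_{h+1},\dots,w_\ell)$. The finish of the $h$-block of $t$ is $c_\ell(t)$ followed by the finish of its $\ell$-block.

Let $B$ be a $K$-block of type $\tau$, whose visit corresponds to $v_{p-1},v_p$. Then $v_p=(z,f_B)$, where $z$ is one of the three tags of $\tau^-$, and $D|z=A^-_\tau$. Just before the term $(D,v_p)$, we insert the following gadgets, and give each of them a *name*.

1. An *opening* transfer at $B$ from $z$ to $c_K(t)$, where $t$ is the first word of $B$. Its name is $(\text{open},\tau,z)$.
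2. The loops at the $h$-blocks contained in $B$, in order. Each is named by its $h$-type.
3. An *inner* transfer between any two consecutive loops. Let $t$ be the last word of the first of these two $h$-blocks, and $t'$ the first word of the second. Let $\ell$ be the largest index with $t_\ell\ne t'_\ell$. Then $h<\ell\le K$, and $t,t'$ lie in the same $\ell$-block. We use the transfer at this block from $c_\ell(t)$ to $c_\ell(t')$. Its name consists of $\ell$, the $\ell$-type and $t_\ell$.
4. A *closing* transfer at $B$ from $c_K(t)$ to $z$, where $t$ is the last word of $B$. Its name is $(\text{close},\tau,z)$.

The detour leads from $v_p$ back to $v_p$. The mode of an inserted term is the name of its gadget together with its position, from 1 to 4, in the gadget.

A name determines the four orientations of its gadget. Indeed, the first and last prefixes of a block depend only on its type. For an inner transfer, $(t_1,\dots,t_\ell)$ is the last prefix of the given type that ends in $t_\ell$, and $(t'_1,\dots,t'_\ell)$ is the next prefix of that type.

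After inserting all the detours, we thus have a schedule that visits the $h$-blocks in order. Each name is used at most once at any block. Hence *an earlier gadget with the same name is at an earlier block of the same scale and type*.

**Number of modes.** There are at most $(K-h+7)k^3(K+1)^3$ names. Since $K+1\le2(h+1)$, the number of modes is at most
$$1+32k^3(h+8)(h+1)^3\le64k^3(h+1)^4.$$

**Safety.** Write $(q_i,u_i)$ for the new schedule. Suppose that (1) holds for some $j\le i-2$ with $q_j=q_i$. This gives a walk from $u_{i-1}$ to $u_j$, with a first leg in $A_{q_{i-1}}$ and a second leg in $A_{q_i}$. We distinguish four cases.

*Case 1: term $i$ is the second, third or fourth term of a gadget.* Let the gadget be at an $\ell$-block $B$ of type $\tau$, with $\ell=h$ for a loop. Term $i-1$ belongs to the same gadget. Projecting the walk onto the last $n-\ell$ entries gives a walk in $G_\tau$ from the track of $B$ to that of an earlier block of type $\tau$. This contradicts Lemma 7(b).

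*Case 2: term $i$ begins the loop at an $h$-block $B$ of type $\tau$.* Term $i-1$ ends a transfer to $c'=c_\ell(t)$ for some $t\in B$. So $u_{i-1}$ consists of the last $n-h$ entries of $x^{(\ell)}(t)$, and lies on the track of $B$. Since $c'$ is the sink of $U'$, the first leg keeps the prefix $c'$, and it follows $A^+_\tau|c'$. The whole walk therefore lies in $G_\tau$. It ends at the finish of an earlier block of type $\tau$, contradicting Lemma 7(b).

*Case 3: term $i$ begins a transfer from $c$ at an $\ell$-block $B$ of type $\tau$.* Then $u_j=(c,f_{B'})$ for an earlier $\ell$-block $B'$ of type $\tau$. Since $c$ is the source of $U$, the second leg has prefix $c$ throughout, and it follows $A^-_\tau$.

- Suppose that the transfer is an opening one. Then $c=z$ and $D|z=A^-_\tau$. Also, $u_i=v_p$ for some $p$, and term $i-1$ is $(D,v_{p-1})$. Finally, $u_j=v_{p'}$ ends an earlier visit, so $p'\le p-2$. The whole walk lies in $D$ and goes from $v_{p-1}$ to $v_{p'}$, contradicting acyclicity.
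- Otherwise, $c=c_\ell(t)$ for some $t\in B$, and term $i-1$ ends the loop at the $h$-block of $t$. Let $\tau'$ be the $h$-type of $t$. As $A^-_\tau=A^-_{\tau'}|c$, the whole walk lies in $G_{\tau'}$. Let $\tilde t\in B'$ have the same first $\ell$ entries as $t$. The $h$-block of $\tilde t$ has type $\tau'$ and finish $u_j$, and it is earlier than that of $t$. This contradicts Lemma 7(b).

*Case 4: term $i$ has mode $D$.* Write $u_i=v_p$ and $u_j=v_{p'}$, with $p'<p$.

- If term $i-1$ also has mode $D$, then $u_{i-1}=v_{p-1}$ and $p'\le p-2$, contradicting acyclicity.
- Otherwise, term $i-1$ ends the closing transfer at a $K$-block $B$ of type $\tau$, with $v_p=(z,f_B)$ and $u_{i-1}=(z,s_B)$. Since $z$ is the sink of $U'$, the first leg ends at some $(z,u)$ with $s_B\preceq u$ in $A^+_\tau$. Term $p-1$ of the $K$-tour is $(\tau^+,s_B)$. Lemma 4(c) therefore gives $v_{p-1}\prec(z,u)\preceq v_{p'}\preceq v_{p-1}$ in $D$, which is impossible.

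The schedule is safe, so it is an $h$-tour. □

*Proof of Theorem 2.* We take $C=603$. The claim is trivial for $n<600$. Otherwise, start from the $n$-tour and apply Lemma 8 until we reach a $K$-tour with $300\le K\le599$.

Condition (6) now holds with $\nu=K$. Lemma 4 gives an AUSO of $\Sigma^K\times\Sigma^{n-K}=\Sigma^n$ on which the PI-sequence from $v_0$ is at least as long as this tour. Each $K$-block has at most $k^K$ words. By (3), the length is at least
$$\frac{|\mathcal C|}{k^K}\ge\frac{k^{n-603}}{n}.$$
The last claim of the theorem follows from Theorem 1. □

## 4 The Fibonacci numbers are not an upper bound for PI

A matrix $M\in\{0,1\}^{m\times n}$ is *order-regular* if, for all $1\le i<j\le m$, some column $c$ satisfies
$$M_{i,c}\ne M_{i+1,c}=M_{j,c}=M_{j+1,c},$$
where row $m+1$ is read as a copy of row $m$. Hansen & Zwick showed that the vertices of a PI-sequence on a cube AUSO form the rows of such a matrix (see [Han12] and [HGDJ14, Section 4]). They conjectured that the maximum number of rows is the Fibonacci number $F_{n+2}$.

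An exhaustive search in [HGDJ14] found a maximum of $33<F_9$ for $n=7$. This refuted the equality, but not the upper bound. Gerencsér et al. [GHDJ17] placed the maximum between $\Omega(1.4269^n)$ and $2^{n-1}+1$.

**Corollary 9.** *There are order-regular matrices with $n$ columns and $\Omega(2^n/n)$ rows, so the maximum number of rows has exponential growth rate exactly 2. For all large $n$, both this maximum and $L(n,2)$ exceed $F_{n+2}$.*

*Proof.* Apply Theorem 2 with $k=2$. Then use the upper bound $2^{n-1}+1$ and the estimate $F_{n+2}=O(1.62^n)$. □

## 5 Markov Decision Processes and the origin of our tools

Howard [How60] introduced PI for Markov Decision Processes (MDPs). In the absence of ties, the policies of an MDP with $n$ states and $k$ actions per state form an AUSO of $\Sigma^n$. So do the strategies of one player in a turn-based stochastic game. Theorem 1 covers these instances.

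Theorem 2 does not transfer in the same way, since many AUSOs come from no MDP or game. Exponential lower bounds in those settings are due to Friedmann [Fri09] and Fearnley [Fea10]. Zhong & Ye [ZY26] recently obtained one for deterministic MDPs with two actions per state. What Theorem 2 shows is that any $o(2^n/n)$ bound for two-action MDPs or games must use more than the AUSO property.

Several of our ingredients have precedents. Orienting the fibers of a product separately, and reorienting a face whose vertices all look alike from outside, are the two standard operations of Schurr & Szabó [SS04]. Lemma 4 uses both, and safety is what keeps the result acyclic. Additional oscillating entries were used to separate the parts of a run in [SS05] and [GHDJ17]. In those constructions the number of entries spent in this way is linear in $n$, whereas Lemma 8 reuses them and loses only a constant number.

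The checksum $\sigma$ is that of Varshamov & Tenengolts [VT65]. Applying it to the differences of a word is a known way to correct a repeated or deleted symbol [DA10, NCS24]. Here the vertices $x^{(\ell)}(t)$ are the words obtained by repeating one symbol of $w_0\cdots w_n$ and dropping the two boundary zeros.

## 6 Summary and perspectives

On AUSOs of the $n$-cube, the longest PI-sequence satisfies
$$c\cdot\frac{2^n}{n}\ \le\ L(n,2)\ \le\ \Big(2+O\Big(\frac1n\Big)\Big)\frac{2^n}{n}$$
for an absolute constant $c>0$. More generally, $L(n,k)=\Theta(k^n/n)$ for every fixed $k$. The factor $n$ that Mansour & Singh saved over the trivial bound is thus all that can be saved in this model, up to a constant.

The leading constant remains open: our value of $c$ is very small, and we do not know whether 2 can be attained. For order-regular matrices, a factor of order $n$ still separates the two bounds. Finally, our construction does not decide whether MDPs or stochastic games admit runs of length $\Omega(2^n/n)$.

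## References

[DA10] L. Dolecek and V. Anantharam. Repetition error correcting sets: explicit constructions and prefixing methods. *SIAM Journal on Discrete Mathematics*, 23(4), 2010.

[Fea10] J. Fearnley. Exponential lower bounds for Policy Iteration. *Proceedings of ICALP*, pages 551–562, 2010.

[Fri09] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *Proceedings of LICS*, pages 145–156, 2009.

[GHDJ17] B. Gerencsér, R. Hollanders, J.-C. Delvenne, and R. M. Jungers. A complexity analysis of Policy Iteration through combinatorial matrices arising from Unique Sink Orientations. *Journal of Discrete Algorithms*, 44:21–38, 2017.

[GMR08] B. Gärtner, W. D. Morris, and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51, 2008.

[Han12] T. D. Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method.* PhD thesis, Aarhus University, 2012.

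[HGDJ14] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. About upper bounds on the complexity of Policy Iteration. Preprint, 2014.

[HGDJ16] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of Policy Iteration. *Operations Research Letters*, 44, 2016. arXiv:1410.7583.

[How60] R. A. Howard. *Dynamic Programming and Markov Processes.* MIT Press, 1960.

[HSLW88] P. L. Hammer, B. Simeone, T. M. Liebling, and D. de Werra. From linear separability to unimodality: a hierarchy of pseudo-Boolean functions. *SIAM Journal on Discrete Mathematics*, 1(2), 1988.

[JKK02] M. Joswig, V. Kaibel, and F. Körner. On the $k$-systems of a simple polytope. *Israel Journal of Mathematics*, 129, 2002.

[MS99] Y. Mansour and S. Singh. On the complexity of Policy Iteration. *Proceedings of UAI*, pages 401–408, 1999.

[NCS24] T. T. Nguyen, K. Cai, and P. H. Siegel. A new version of $q$-ary Varshamov–Tenengolts codes with more efficient encoders: the differential VT codes and the differential shifted VT codes. *IEEE Transactions on Information Theory*, 2024.

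[SS04] I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete & Computational Geometry*, 31, 2004.

[SS05] I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. *Proceedings of IPCO*, pages 225–235, 2005.

[SW01] T. Szabó and E. Welzl. Unique sink orientations of cubes. *Proceedings of FOCS*, pages 547–555, 2001.

[VT65] R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Avtomatika i Telemekhanika*, 26(2), 1965.

[ZY26] H. Zhong and Y. Ye. Policy Iteration is not polynomial for deterministic Markov Decision Processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
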